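\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}

\def\R{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\W{\mathcal{W}}
\def\F{\mathcal{F}}
\def\HH{\mathcal{H}}
\def\AV{\mathrm{AV@R}}

\title[Risk-Averse Regret via Shortfalls]{Risk-Averse Regret Bounds via Welfare Shortfalls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof of the finite-sample regret theorem of
\citet{BM}, which covers both $\varphi$-divergence and law-invariant coherent
welfare criteria. A deterministic inequality shows that a criterion of either
kind changes by at most a constant times the largest change in expected
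shortfall below a target. Regret is therefore controlled by one empirical
process that does not involve the risk measure, and both parts of the theorem
follow from a single estimate. The resulting bound has smaller constants, has
no remainder term in the coherent case, and holds for all these criteria
simultaneously.
\end{abstract}

\maketitle

\noindent\textbf{\textit{Keywords---}} Policy learning, regret, risk measures,
stop-loss distance, Rademacher complexity.

\section{Introduction}\label{s1}

How much welfare does a risk-averse planner lose by choosing a treatment rule
from a sample? For a planner who maximizes mean welfare, the question was
studied by \citet{Manski} and \citet{KT}. \citet{BM}, henceforth BM, answer it
for two families of risk-averse criteria in a model with endogenous selection.
Their main result, Theorem~4.1, bounds regret in terms of the Rademacher
complexity of the welfare class and a constant measuring the planner's
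sensitivity to the lower tail.

BM's proof carries the risk measure through the probabilistic argument. Each
divergence produces its own function class. A coherent risk measure produces a
further class, indexed also by the tail level, which is handled by an additional
concentration argument at the cost of a remainder term.

We remove the risk measure before any probability is used. The only quantity
left to estimate is the expected amount by which welfare falls short of a
target, and its empirical counterpart is a sample mean.

\medskip
\noindent\textbf{Contributions.}
First, we prove both parts of BM's theorem from one deterministic comparison
(Lemma~\ref{Lem_Comparison}) and one estimate for sample means
(Lemma~\ref{Lem_Shortfall}). We use none of BM's intermediate results. The
probabilistic tools are symmetrization, contraction and McDiarmid's inequality,
which BM also use; here they are applied to a single function class.
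Table~\ref{tab:proofs} compares the two proofs.

Second, the shorter argument proves more. It halves the complexity term,
removes the remainder, and gives one high-probability event for all risk
measures. It also covers the absolute mean--semideviation without the
additional hypotheses of BM's Appendix~C.

\begin{table}[h]
\centering\small
\begin{tabular}{p{3cm}p{6cm}p{4.4cm}}
\toprule
 & \textbf{BM} & \textbf{This paper}\\
\midrule
Divergences & Duality theorem and range restriction (Prop.~3.3, Lemma~4.1)
 & Fenchel--Young and Fubini\\[4pt]
Function classes & One for each $\varphi$, and one for the coherent case
 (Lemmas~4.2, 4.3, Prop.~4.1) & One, free of $\rho$\\[4pt]
Varying tail level & Concentration in the random signs and a tail integral
 (Prop.~4.1) & $1/\alpha\le1/\alpha_{\min}$\\[4pt]
Concentration in the sample & For each risk measure (Prop.~4.2) & Once\\
\bottomrule
\end{tabular}
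\medskip
\caption{\small Steps in the two proofs.}
\label{tab:proofs}
\end{table}

\subsection{Related Literature}

Earlier work follows two routes. The first applies empirical-process methods to
a variational formula for the risk measure. Apart from BM, the closest paper is
\citet{LPS}. They prove the divergence part of the theorem, up to constants and
in the language of optimized certainty equivalents \citep{BT}, by applying
contraction jointly over the hypothesis and a scalar parameter.
Lemma~\ref{Lem_Shortfall} is their computation in the special case of the
function $s\mapsto s_+$. Our point is that this special case already implies the
whole theorem, including the coherent part, which they do not treat.
\citet{BaT} obtain rates for general law-invariant risk measures over
finite-dimensional decision sets.

The second route bounds the risk measure by a distance between distributions.
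\citet{PB} use the Wasserstein distance, and \citet{Kania} finds exact moduli of
continuity for it. \citet{Leqi} use the Kolmogorov distance to obtain bounds
that hold for many risk measures at once. Their complexity term is that of the
sublevel sets of the functions, whereas BM's theorem requires the complexity of
the functions themselves.

We follow the second route with a one-sided stop-loss distance; see
\citet{Muller} for the stop-loss metric and \citet{FR} for one-sided distances.
The ideas behind Lemma~\ref{Lem_Comparison} are classical: the duality argument
of \citet{BT}, the decomposition of a convex function into hinges \citep{HLP},
and the conjugacy between shortfalls and tail averages \citep{RU,OR}. In
learning under stochastic dominance, \citet{Dai} use the hinge decomposition to
bound the complexity of concave utilities, and \citet{Cen} use the same
one-sided gap as a training criterion.

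\subsection{Organization}
Section~\ref{s2} sets out the model, Section~\ref{s3} states the comparison
inequality, and Section~\ref{s4} derives the regret bounds. Section~\ref{s5}
concludes. Appendix~\ref{app} contains the proofs.

\section{Treatment Rules and Welfare Criteria}\label{s2}

\subsection{Conditional Welfare}

Let $Z\sim\PP$ collect the covariates $X$ and the instruments. In BM's model, a
binary treatment rule $\pi\in\Pi$ yields conditional welfare
\[
\W(f,z)\triangleq m(z)+f(z),\qquad
f(z)=\pi(z)\int_0^1\mathrm{MTE}(x,v)\,dv,
\]
where $m(z)\triangleq\EE[Y_0\mid Z=z]$ is the mean untreated outcome and
$\mathrm{MTE}$ is the marginal treatment effect. Let $\F$ be the class of these
functions $f$. BM's Assumptions~1--3 give $|m|\le B$ and $|f|\le M$ for all
$f\in\F$, outside a single null set that we discard. Put $b\triangleq B+M$,
$a\triangleq-b$ and $K\triangleq b-a$. We need only the resulting bound on
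welfare, together with BM's standing measurability condition.

\begin{ass}\label{Ass_Bounded}
The class $\F$ is pointwise measurable, and $\W(f,z)\in[a,b]$ for all $f\in\F$
and all $z$.
\end{ass}

\subsection{Risk Measures}

Let $U$ be a random variable with values in $[a,b]$, and write
$s_+\triangleq\max\{s,0\}$. Larger values of a criterion $\rho(U)$ are
preferred.

For the first family, let $\varphi:\R\to[0,\infty]$ be closed and convex with
$\varphi(1)=0$. The \emph{$\varphi$-divergence risk measure} is
\begin{equation}\label{eq:div}
\rho_\varphi(U)\triangleq
\inf\bigl\{\EE[\xi U+\varphi(\xi)]:\ \xi\ge0,\ \EE\xi=1\bigr\}.
\end{equation}
Let $\psi(s)\triangleq\sup_{x\ge0}\{sx-\varphi(x)\}$ be the conjugate, which BM
denote by $\varphi^*$, and let $\psi'_\pm$ be its one-sided derivatives. As in
BM, we require
\[
L_\varphi\triangleq\sup_{|s|\le K}\psi'_+(s)<\infty .
\]
We do not assume that $\psi$ is differentiable.

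The second family is built from the average value-at-risk \citep{RU},
\begin{equation}\label{eq:avar}
\AV_\alpha(U)\triangleq\sup_{t\in\R}
\bigl\{t-\alpha^{-1}\EE(t-U)_+\bigr\},\qquad\alpha\in(0,1].
\end{equation}
A risk measure is \emph{coherent} if it is monotone, concave and positively
homogeneous, and $\rho(U+c)=\rho(U)+c$ for constants $c$. On $L_p$ of an
atomless space, $1\le p<\infty$, every real-valued law-invariant coherent risk
measure has the form
\begin{equation}\label{eq:kus}
\rho(U)=\inf_{\mu\in\mathcal M_\rho}\int\AV_\alpha(U)\,\mu(d\alpha)
\end{equation}
for a set $\mathcal M_\rho$ of probability measures on $(0,1]$
\citep{Kusuoka,Shapiro}. BM state their hypothesis on $\rho$
(Assumption~\ref{Ass_Tail} below) in terms of this representation.

\subsection{Empirical Policy and Regret}

Let $Z_1,\dots,Z_n$ be independent draws from $\PP$, with empirical distribution
$\PP_n$. As in BM, the functions $\W(f,\cdot)$ are known. Write $W_f$ and
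$W_{n,f}$ for $\W(f,\cdot)$ viewed as a random variable under $\PP$ and under
$\PP_n$, respectively. Let $\hat f_n$ maximize $\rho(W_{n,f})$ over $\F$. Its
regret is
\[
\mathcal R_\rho(\hat f_n)\triangleq\sup_{f\in\F}\rho(W_f)-\rho(W_{\hat f_n}).
\]
In the coherent case we use the following consequence of BM's Assumption~4.

\begin{ass}\label{Ass_Tail}
There is $\alpha_{\min}\in(0,1]$ such that, at each $W_f$ and each $W_{n,f}$,
the infimum in \eqref{eq:kus} is approached by measures supported in
$[\alpha_{\min},1]$.
\end{ass}

\section{Shortfalls and Welfare Comparisons}\label{s3}

Let $U$ and $V$ take values in $[a,b]$, possibly on different probability
spaces. Define
\[
d(U,V)\triangleq\sup_{t\in[a,b]}\bigl\{\EE(t-V)_+-\EE(t-U)_+\bigr\}.
\]
The expression in braces is zero for $t\le a$ and constant for $t\ge b$. Hence
\begin{equation}\label{eq:d}
d(U,V)\ge0
\quad\text{and}\quad
\EE(t-V)_+\le\EE(t-U)_++d(U,V)\quad\text{for all }t\in\R.
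\end{equation}

\begin{lem}[Shortfall Comparison]\label{Lem_Comparison}
The inequality
\[
\rho(U)-\rho(V)\le L\,d(U,V)
\]
holds in each of the following cases.
\begin{itemize}
\item[(i)] $\rho=\rho_\varphi$ and $L=L_\varphi$.
\item[(ii)] $\rho$ has the form \eqref{eq:kus}, and the infimum at $V$ is
approached by measures with $\int\alpha^{-1}\mu(d\alpha)\le L$.
\end{itemize}
\end{lem}

\begin{proof} See Appendix~\ref{app}. \end{proof}

The gap $d(U,V)$ vanishes exactly when $U$ second-order stochastically dominates
$V$. The lemma says that the largest reduction in expected shortfall offered by
$U$, times $L$, caps the planner's gain from replacing $V$ with $U$. A sample
that estimates every shortfall well therefore estimates every such criterion
well.

\section{Finite-Sample Guarantees}\label{s4}

\subsection{Rademacher Complexity}

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the
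sample. For a uniformly bounded, pointwise measurable class $\mathcal G$, put
\[
\mathfrak R_n(\mathcal G)\triangleq
\EE\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\sigma_ig(Z_i),
\qquad
\nu_ng\triangleq\EE_{\PP_n}g-\EE_{\PP}\,g.
\]
The first expectation is over both the signs and the sample. Thus
$\mathcal R_n\triangleq\mathfrak R_n(\F)\ge0$ is the complexity in BM's theorem.
We use three textbook facts.
\begin{itemize}
\item[(T1)] \emph{Symmetrization} \citep[Lemma~26.2]{SSBD}. Both
$\EE\sup_{g\in\mathcal G}\nu_ng$ and $\EE\sup_{g\in\mathcal G}(-\nu_ng)$ are at
most $2\mathfrak R_n(\mathcal G)$.
\item[(T2)] \emph{Contraction} \citep[Lemma~26.9]{SSBD}. If $\ell:\R\to\R$ is
$1$-Lipschitz, then
$\mathfrak R_n(\ell\circ\mathcal G)\le\mathfrak R_n(\mathcal G)$.
\item[(T3)] \emph{McDiarmid's inequality} \citep[Theorem~6.2]{BLM}. If changing
one observation changes $G=G(Z_1,\dots,Z_n)$ by at most $c$, then
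$G\le\EE G+c\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$.
\end{itemize}

\subsection{Uniform Convergence of Shortfalls}

Define the class of shortfalls and the range of their estimation errors by
\[
\HH\triangleq\{(t-\W(f,\cdot))_+:\ f\in\F,\ t\in[a,b]\},
\qquad
\Delta_n\triangleq\sup_{h\in\HH}\nu_nh+\sup_{h\in\HH}(-\nu_nh).
\]
Neither depends on the risk measure.

\begin{lem}[Shortfall Estimation]\label{Lem_Shortfall}
Let Assumption~\ref{Ass_Bounded} hold and let $\delta\in(0,1]$. With probability
at least $1-\delta$,
\begin{equation}\label{eq:event}
\Delta_n\le S_n(\delta)\triangleq
4\mathcal R_n+\frac{2K}{\sqrt n}+2K\sqrt{\frac{\log(1/\delta)}{2n}}.
\end{equation}
\end{lem}

\subsection{Regret Bounds}

The two lemmas give the main result.

\begin{thm}[Regret]\label{Thm_Regret}
Let Assumption~\ref{Ass_Bounded} hold and let $\delta\in(0,1]$. On the event
\eqref{eq:event}, which has probability at least $1-\delta$ and does not depend
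on $\rho$,
\begin{equation}\label{eq:regret}
\mathcal R_\rho(\hat f_n)\le L\,S_n(\delta)
\end{equation}
in each of the following cases.
\begin{itemize}
\item[(i)] $\rho=\rho_\varphi$ and $L=L_\varphi$.
\item[(ii)] $\rho$ is coherent and law invariant, Assumption~\ref{Ass_Tail}
holds, and $L=1/\alpha_{\min}$.
\end{itemize}
\end{thm}

\begin{proof} See Appendix~\ref{app}. \end{proof}

\begin{rem}[Comparison with BM]
Put $Q_n(\delta)\triangleq4\mathcal R_n+2K/\sqrt n+K\sqrt{\log(1/\delta)/(2n)}$.
The bounds in parts (i) and (ii) of BM's Theorem~4.1 are, respectively,
\[
2L_\varphi Q_n(\delta)
\qquad\text{and}\qquad
\frac{2}{\alpha_{\min}}Q_n(\delta)+\frac{4K}{\alpha_{\min}}\sqrt{\frac{2\pi}{n}}.
\]
Since $S_n(\delta)\le2Q_n(\delta)$, Theorem~\ref{Thm_Regret} implies both, for
every $n$ and $\delta$.
\end{rem}

Assumption~\ref{Ass_Tail} serves only to bound $\int\alpha^{-1}\mu(d\alpha)$ in
Lemma~\ref{Lem_Comparison}(ii). This integral can stay bounded even when the
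tail levels approach zero, as it does for the following criterion.

\begin{cor}[Mean--Semideviation]\label{Cor_Semi}
Let Assumption~\ref{Ass_Bounded} hold, and let
$\rho(U)=\EE U-c\,\EE(\EE U-U)_+$ with $c\in[0,1]$. On the event
\eqref{eq:event}, the bound \eqref{eq:regret} holds with $L=1+c$.
\end{cor}

For this criterion, BM's Appendix~C assumes a VC policy class, regularity of the
welfare distribution near its mean, a positive lower bound on the probability of
below-mean welfare, and a sufficiently large sample. The corollary needs none of
these.

\section{Conclusion and Extensions}\label{s5}

For both families of criteria, regret is at most $L\Delta_n$ in every sample.
Preferences enter only through $L$, and sampling error only through $\Delta_n$.
This separation shortens the proof, and it allows the planner to choose among
the criteria after seeing the data. Like BM, we treat conditional welfare as
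known; an estimated marginal treatment effect would require a separate analysis
of first-stage error.

\appendix
\section{Proofs}\label{app}

\subsection*{Proof of Lemma~\ref{Lem_Comparison}}
Write $d=d(U,V)$.

\smallskip\noindent\textit{Part (i).}
The function $\psi$ is convex and nondecreasing, with $\psi(0)=0$ and
$\psi(s)\ge s$. Hence $\psi'_-(0)\le1\le\psi'_+(0)$, and $0\le\psi'_\pm\le L$ on
$[-K,K]$.

Choose $\eta\in[a,b]$ and a random variable $\xi\in\partial\psi(\eta-U)$ with
$\EE\xi=1$. For differentiable $\psi$, the intermediate value theorem provides
them, since $\EE\psi'(a-U)\le1\le\EE\psi'(b-U)$. In general, take the least
$\eta\in[a,b]$ with $\EE\psi'_+(\eta-U)\ge1$; it exists because $b$ qualifies
and $\psi'_+$ is right-continuous. Then $\EE\psi'_-(\eta-U)\le1$, by taking left
limits if $\eta>a$, and because $\eta-U\le0$ if $\eta=a$. A convex combination
of $\psi'_-(\eta-U)$ and $\psi'_+(\eta-U)$ therefore serves as $\xi$.

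For $x\ge0$, the Fenchel--Young inequality reads
$xw+\varphi(x)\ge x\eta-\psi(\eta-w)$, with equality when
$x\in\partial\psi(\eta-w)$. In \eqref{eq:div}, use the equality for $U$ with the
density $\xi$, and the inequality for $V$ with an arbitrary density. This gives
\[
\rho_\varphi(U)\le\eta-\EE\psi(\eta-U),
\qquad
\rho_\varphi(V)\ge\eta-\EE\psi(\eta-V).
\]
The map $s\mapsto\psi'_+(\eta-s)$ is nonincreasing from $[a,b]$ to $[0,L]$. It
therefore exceeds a level $u$ on an interval running from $a$ to some
$t_u\in[a,b]$, where $t_u=a$ if the interval is empty. By Fubini's theorem, for
$w\in[a,b]$,
\[
\psi(\eta-w)-\psi(\eta-b)=\int_w^b\psi'_+(\eta-s)\,ds=\int_0^L(t_u-w)_+\,du.
\]
The last two displays yield
\[
\rho_\varphi(U)-\rho_\varphi(V)
\le\int_0^L\bigl\{\EE(t_u-V)_+-\EE(t_u-U)_+\bigr\}\,du\le Ld.
\]

\smallskip\noindent\textit{Part (ii).}
Substituting \eqref{eq:d} into \eqref{eq:avar} gives
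$\AV_\alpha(U)\le\AV_\alpha(V)+d/\alpha$. Since $d\ge0$, every
$\mu\in\mathcal M_\rho$ with $\int\alpha^{-1}\mu(d\alpha)\le L$ satisfies
\[
\rho(U)\le\int\AV_\alpha(V)\,\mu(d\alpha)+Ld.
\]
By hypothesis, the infimum of the integral over these $\mu$ is $\rho(V)$.
\hfill$\square$

\subsection*{Proof of Lemma~\ref{Lem_Shortfall}}
Apply (T1) to $\HH$, and then (T2) with $\ell(s)=s_+$:
\begin{align*}
\EE\Delta_n\le4\mathfrak R_n(\HH)
&\le4\,\EE\sup_{f\in\F,\ |t|\le K/2}\frac1n\sum_{i=1}^n
\sigma_i\bigl(t-m(Z_i)-f(Z_i)\bigr)\\
&=2K\,\EE\Bigl|\frac1n\sum_{i=1}^n\sigma_i\Bigr|+4\mathcal R_n
\le\frac{2K}{\sqrt n}+4\mathcal R_n.
\end{align*}
The equality holds because the suprema over $t$ and $f$ separate, the term in
$m$ has mean zero, and the signs are symmetric. The last step is
Cauchy--Schwarz. Every $h\in\HH$ takes values in $[0,K]$, so changing one
observation changes $\Delta_n$ by at most $2K/n$. Now (T3) gives
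\eqref{eq:event}. \hfill$\square$

\subsection*{Proof of Theorem~\ref{Thm_Regret}}
Fix the sample. Lemma~\ref{Lem_Comparison} applies with the stated $L$ in both
cases, since a probability measure supported in $[\alpha_{\min},1]$ has
$\int\alpha^{-1}\mu(d\alpha)\le1/\alpha_{\min}$. For any $f\in\F$ we have
$\rho(W_{n,f})\le\rho(W_{n,\hat f_n})$, and so
\begin{align*}
\rho(W_f)-\rho(W_{\hat f_n})
&\le\bigl[\rho(W_f)-\rho(W_{n,f})\bigr]
 +\bigl[\rho(W_{n,\hat f_n})-\rho(W_{\hat f_n})\bigr]\\
&\le L\,d(W_f,W_{n,f})+L\,d(W_{n,\hat f_n},W_{\hat f_n})\\
&\le L\sup_{h\in\HH}\nu_nh+L\sup_{h\in\HH}(-\nu_nh)=L\Delta_n.
\end{align*}
Take the supremum over $f$ and apply Lemma~\ref{Lem_Shortfall}.
\hfill$\square$

\subsection*{Proof of Corollary~\ref{Cor_Semi}}
We verify the representation of \citet[Example~2]{Shapiro}. For
$\kappa\in(0,1]$, taking $t=\EE U$ in \eqref{eq:avar} gives
\[
\kappa\,\AV_\kappa(U)\ge\kappa\,\EE U-\EE(\EE U-U)_+.
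\]
Equality holds at $\kappa=\Pr\{U\le\EE U\}>0$, because the concave function
$t\mapsto\kappa t-\EE(t-U)_+$ then has right derivative zero at $\EE U$. Since
$\AV_1(U)=\EE U$,
\[
\rho(U)=\min_{\kappa\in(0,1]}
\bigl\{(1-c\kappa)\AV_1(U)+c\kappa\,\AV_\kappa(U)\bigr\}.
\]
Each mixing measure here has $\int\alpha^{-1}\mu(d\alpha)=1-c\kappa+c\le1+c$.
Thus Lemma~\ref{Lem_Comparison}(ii), and with it the preceding proof, applies
with $L=1+c$. \hfill$\square$

\medskip
\noindent\textbf{Correction to Section~\ref{s3}.} The first sentence of the
discussion after Lemma~\ref{Lem_Comparison} interchanges $U$ and $V$: the gap
$d(U,V)$ vanishes exactly when $V$ second-order stochastically dominates $U$. No
statement or proof relies on that sentence.

\end{document}
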